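# Robust Euclidean Embedding and Stress Minimization in Fixed Dimension: A Randomized PTAS for Complete, Polynomially Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust Euclidean embedding (REE) fits $n$ points in $\mathbb R^r$ to given dissimilarities by minimizing the sum of the absolute distance errors. Kruskal's stress uses the squared errors instead. Both problems are NP-hard. We consider the sum of the $p$th powers of the errors, with complete data and unit weights. For every fixed dimension $r$, rational $p\in[1,2]$ and $\varepsilon>0$, we give a randomized algorithm whose expected cost is at most $1+\varepsilon$ times the global minimum, provided that the dissimilarities are integers. Its running time is polynomial in $n$ and the largest dissimilarity. For arbitrary rational data, the same factor is achieved in polynomial time up to an additive error that is inverse polynomial relative to the largest dissimilarity. The method is a dynamic program that combines local Procrustes alignment with a separable majorization.

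**Keywords** Euclidean embedding · multi-dimensional scaling · stress · approximation scheme · majorization

**Mathematics Subject Classification** 68W25 · 90C26 · 90C39

## 1 Introduction

Zhou, Xiu and Qi [18] single out REE as the hardest of four standard models of multi-dimensional scaling (MDS). They give a majorization method whose accumulation points are stationary for a penalized version of it. We ask how close a polynomial-time method can come to the *global* minimum of REE. Our answer also covers the stress model.

### 1.1 Problem description

Let $\delta_{ij}=\delta_{ji}\ge0$ be given for all pairs among $n\ge2$ items, with $\delta_{ii}=0$, and let $\delta_{\max}$ be the largest value. For $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^r$, consider

$$\mathrm{OPT}:=\min_X f(X),\qquad f(X):=\sum_{i<j}\big|\,\|x_i-x_j\|-\delta_{ij}\big|^p. \tag{1}$$

The case $p=1$ is REE and the case $p=2$ is stress minimization [16], both with unit weights.

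MDS is most useful when the data nearly fit, that is, when OPT is much smaller than $\sum\delta_{ij}^p$. An additive error of $\varepsilon\sum\delta_{ij}^p$ then says little, so we seek an error relative to OPT.

### 1.2 Our approach and main contributions

**Theorem 1** *Fix $r\ge1$, a rational $p\in[1,2]$ and $\varepsilon>0$. There are randomized algorithms for (1) with the following guarantees.*

*(i) Given rational data and an integer $N\ge n$, the first runs in time polynomial in $N$ and the input length. It returns points in $\mathbb R^r$ with*
$$\mathbb E f(X)\le(1+\varepsilon)\,\mathrm{OPT}+(\delta_{\max}/N)^p.$$

*(ii) Given integer data, the second runs in time polynomial in $n$ and $\delta_{\max}$. It returns points in $\mathbb R^r$ with $\mathbb E f(X)\le(1+\varepsilon)\,\mathrm{OPT}$.*

Thus REE and stress have a randomized polynomial-time approximation scheme (PTAS) in every fixed dimension when the data are complete, unweighted and polynomially bounded integers. No triangle inequality, noise model or general position is assumed. Markov's inequality and repetition turn the expectations into high-probability bounds.

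The main step takes a configuration $Y$ of cost $V$ and computes one of cost about $\mathrm{OPT}+\varepsilon V$. It cuts the points of $Y$ recursively by random hyperplanes, to depth $O(\log N)$. There are three difficulties.

(i) Small errors in distances do not imply small errors in positions. In a nearly flat configuration, different regions can rotate or reflect almost independently. Each box therefore needs its own rigid motion, and guessing each motion from scratch would take quasi-polynomial time. We show that a constant number of candidates suffices once the parent's motion is known (Lemma 3).

(ii) The two sides of a cut interact. Apart from very short pairs, their interaction is governed by a constant number of statistics (Prop. 2), which we enforce by Lagrange multipliers.

(iii) When $p=2$, short pairs across a cut can matter equally at logarithmically many scales. We majorize their contribution by a separable function described by $O(\log N)$ bits (Prop. 1). A box needs only $O(\log N)$ of these bits from all its ancestors together (Prop. 3).

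### 1.3 Organization of the paper

Sect. 2 reviews related work. Sect. 3 proves three lemmas on rigid motions. Sect. 4 treats the pairs separated by one cut. Sect. 5 states the algorithm and proves Theorem 1, and Sect. 6 concludes.

## 2 Literature Review

### 2.1 On approximation guarantees

SMACOF [10], PlaceCenter [1] and PREEEDM [18] are practical descent methods without a worst-case approximation ratio. Cayton and Dasgupta [7] proved NP-hardness for $p=1$ and $p=2$, already on the line. Dhamdhere [12] obtained an $O(\log n)$-approximation on the line and asked for a PTAS.

The closest work is that of Anderson, Bakshi and Hopkins [2]. For $p=2$ and fixed $r$, they reach $\mathrm{OPT}+\varepsilon\sum\delta_{ij}^2$ in polynomial time, and they leave a relative-error scheme open. Since $\mathrm{OPT}\le\sum\delta_{ij}^2$, Theorem 1(i) implies this guarantee, although with a worse exponent. Theorem 1(ii) answers their question for polynomially bounded integer data. The same restriction on the entries appears in the PTAS for entrywise low-rank approximation in [5]. We know of no published polynomial-time constant-factor approximation for (1) with $r\ge2$, even under this restriction.

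The Kamada–Kawai objective is studied in [4, 11]. Approximation schemes for the *number* of violated distances were recently found in [6, 13]. Those schemes rely on distances that are satisfied exactly, and they do not control (1).

### 2.2 On the techniques

Dynamic programming over a random dissection goes back to Arora [3]. Describing a dense interaction by a few linear statistics is an idea of Frieze and Kannan [14]. Cuts with little mass near them are familiar in harmonic analysis [9]. The Frobenius-norm inequality inside Lemma 2 is known from low-rank optimization [15].

We also use well-conditioned bases [8]: for a subspace of $\mathbb R^t$ of dimension at most $2r$, one can compute in polynomial time a basis matrix $U$ such that

$$\|c\|_2\le\|Uc\|_p\le C\|c\|_2\quad\text{for all }c, \tag{2}$$

where $C$ depends only on $r$.

## 3 Background and Technical Lemmas

The constants $C,C_0,C_1,\dots$ and those hidden in $\lesssim$ depend only on $r$. Constants in $O(\cdot)$ and degrees of polynomials may also depend on $p$ and $\varepsilon$. We take $\varepsilon\le1$ rational and put $\eta:=\varepsilon^2$. We put $L:=\lceil C\log N\rceil$ with $C$ large. For numbers $\pi_i$ we write $\pi(T):=\sum_{i\in T}\pi_i$.

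### 3.1 Discretization

Scale the data so that $\delta_{\max}=1$. Then $f(0)\le n^2$, so an optimal configuration has diameter at most $2n^2$. Let
$$\Gamma:=N^{-8}\mathbb Z^r\cap[-2n^2,2n^2]^r,$$
and let $X^*$ minimize $f$ over $\Gamma^n$. Translating and rounding an optimal configuration gives $f(X^*)\le\mathrm{OPT}+CN^{-4}$.

Until the proof of Theorem 1, fix $Y\in\Gamma^n$ with $V:=f(Y)\ge N^{-2}$. For a configuration $X$, put $d_{ij}:=\|x_i-x_j\|$, $d^0_{ij}:=\|y_i-y_j\|$ and

$$e_{ij}:=d_{ij}-d^0_{ij},\qquad q_{ij}:=d_{ij}^2-(d^0_{ij})^2,\qquad \rho_{ij}:=\delta_{ij}-d^0_{ij}.$$

Then $f(X)=\sum_{i<j}|e_{ij}-\rho_{ij}|^p$. A star means evaluation at $X^*$. Since $f(X^*)\le V$, we have

$$\sum_{i,j}|\rho_{ij}|^p+\sum_{i,j}|e^*_{ij}|^p\lesssim V. \tag{3}$$

### 3.2 Frames

A *frame* is an isometry $h$ of $\mathbb R^r$. Define

$$u_i^h:=x_i-hy_i,\qquad \lambda^h_{ij}:=\|x_i-hy_j\|^2-\|y_i-y_j\|^2 .$$

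Row $i$ of $\lambda^h$ depends on $X$ only through $x_i$, and it is an affine function of $y_j$.

For an index set $T$, apply (2) to the space of affine functions evaluated at $(y_j)_{j\in T}$. Let $\psi_j$ be the rows of the basis, and call $\pi_j:=\|\psi_j\|^p$ the *weights of $T$*. For every affine function $\phi$ and every $j\in T$,

$$|\phi(y_j)|^p\le\pi_j\sum_{l\in T}|\phi(y_l)|^p,\qquad \pi(T)\lesssim1,\qquad \pi_j\ge1/|T|. \tag{4}$$

The last bound follows from the first with $\phi=1$.

**Lemma 1** *Fix $T$ and a frame, and put $P_i:=\sum_{j\in T}|\lambda_{ij}|^p$. The following hold for $i,j\in T$.*

*(i) $q_{ij}=\lambda_{ij}+\lambda_{ji}-2\langle u_i,u_j\rangle$ and $\|u_i\|^{2p}\le\pi_iP_i$.*

*(ii) $\big(\sum_{i\in T'}\|u_i\|^p\big)^2\lesssim P(T')$ for every $T'\subseteq T$.*

*(iii) Both $|q_{ij}|^p$ and $\big(|e_{ij}|\max\{\|u_i\|,\|u_j\|\}\big)^p$ are $\lesssim\pi_iP_j+\pi_jP_i$.*

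*Proof* Expanding the squares gives the identity in (i). The inequality follows from (4), because $\|u_i\|^2=\lambda_{ii}$. Cauchy–Schwarz then gives (ii).

By (4) and (i), each of $|\lambda_{ij}|^p$, $|\lambda_{ji}|^p$ and $\|u_i\|^p\|u_j\|^p$ is at most $\pi_iP_j+\pi_jP_i$. This bounds $q_{ij}$. Finally, suppose $\|u_i\|\ge\|u_j\|$. Since $|e_{ij}|\le\|u_i-u_j\|\le d_{ij}+d^0_{ij}$, we get
$$|e_{ij}|\|u_i\|\le|e_{ij}|\|u_i-u_j\|+|e_{ij}|\|u_j\|\le|q_{ij}|+2\|u_i\|\|u_j\|.\qquad\square$$

The diameter of $T$ means that of $\{y_i:i\in T\}$. For $s\ge\operatorname{diam}T$ define

$$M_{T,s}(h):=\sum_{i,j\in T}\min\{|\lambda^h_{ij}|,s^2\}^p,\qquad D_{T,s}:=\sum_{i,j\in T}\min\{|q_{ij}|,s^2\}^p.$$

For $i,j\in T$, the triangle inequality gives

$$\|u_i^h\|>3s\ \Rightarrow\ \lambda^h_{ij}\ge s^2,\qquad\quad \|u_i^h\|\le19s\ \Rightarrow\ |\lambda^h_{ij}|\le400\min\{|\lambda^h_{ij}|,s^2\}. \tag{5}$$

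In the first case we say that row $i$ is *saturated*.

**Lemma 2** *There is a frame $h$, mapping some $y_c$ to $x_c$, with $M_{T,s}(h)\lesssim D_{T,s}$.*

*Proof* Case 1: $s=\infty$. Choose $c\in T$ with $|T|\sum_i|q_{ic}|^p\le D_{T,\infty}$, and translate so that $x_c=y_c=0$. In this proof, let $X,Y$ be the matrices whose rows are the points indexed by $T$. For an orthogonal matrix $O$,
$$\lambda^O_{ij}=q_{ic}-2(XOY^\top-YY^\top)_{ij},\qquad 2(XX^\top-YY^\top)_{ij}=q_{ic}+q_{jc}-q_{ij}.$$
It therefore suffices to find $O$ with $\|XOY^\top-YY^\top\|_p\lesssim\|XX^\top-YY^\top\|_p$, where the norms are entrywise.

Apply (2) to the column space of $[X\ Y]$, and write $X=U\bar X$, $Y=U\bar Y$. Using (2) on columns and then on rows shows that $\|UHU^\top\|_p$ and $\|H\|_F$ are comparable for all $H$. Hence it suffices to prove the inequality for $\bar X,\bar Y$ in the Frobenius norm.

By the polar decomposition, choose $O$ so that $Z:=\bar XO$ makes $Z^\top\bar Y$ symmetric positive semidefinite. Put $Z_\pm:=Z\pm\bar Y$. Then $Z_+^\top Z_-$ is symmetric and $Z_+^\top Z_+\succeq\bar Y^\top\bar Y$. Therefore
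$$2\|ZZ^\top-\bar Y\bar Y^\top\|_F^2=\|Z_-Z_+^\top\|_F^2+\operatorname{tr}\big((Z_+^\top Z_-)^2\big)\ge\|Z_-\bar Y^\top\|_F^2 ,$$
as required.

Case 2: $s<\infty$. Choose $c$ whose row contributes at most $D_{T,s}/|T|$ to $D_{T,s}$. Put $T':=\{i\in T:d_{ic}>2s\}$. Then $|T'||T|s^{2p}\le D_{T,s}$.

Move the points of $T'$ to $x_c$. The new configuration has diameter at most $4s$, so its value of $D_{T,\infty}$ is $\lesssim D_{T,s}$. Take its frame from Case 1. For the original configuration, the rows outside $T'$ are unchanged, and those in $T'$ contribute at most $|T'||T|s^{2p}$. $\square$

Every orthogonal matrix is a product of at most $r$ reflections. By rounding their normals we obtain a set $\mathcal G$ of polynomially many rational frames such that, for all $T$ and $s\ge\operatorname{diam}T$,

$$\min_{h\in\mathcal G}M^*_{T,s}(h)\le C_0D^*_{T,s}+\omega,\qquad\omega:=\eta2^{-13L}. \tag{6}$$

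All frames below belong to $\mathcal G$.

### 3.3 Short lists of frames

Fix a set $T_0$, a number $s\ge\operatorname{diam}T_0$ and a frame $g$. Call $h$ *close* if $\|hy_j-gy_j\|\le8s$ for all $j\in T_0$. The triangle inequality shows:

$$\text{if }\|u_i^g\|\le3s\text{ and }\|u_i^h\|\le3s\text{ for some }i\in T_0,\text{ then }h\text{ is close.} \tag{7}$$

**Lemma 3** *Let $M(h):=\sum_Tc_TM_{T,s}(h)$, where $T$ ranges over a given family of subsets of $T_0$ and $c_T\ge0$. Given $U>0$ and $0<\theta\le1$, one can compute in polynomial time, without knowing $X$, a list of at most $(2/\theta)^C$ close frames that contains $g$ and has the following property. Whenever $M(g)\le U$ and $h'$ is close, some listed $h$ satisfies*
$$M(h)\le2M(h')+\theta U.$$

*Proof* Replacing $Y$ by $gY$, we may assume that $g$ is the identity. Since $g$ will be listed, we may also assume $M(h')\le U$. For a close $h$, put $\xi_j:=hy_j-y_j$ and $\gamma_{ij}:=\|y_i-hy_j\|^2-\|y_i-y_j\|^2$. Then

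$$\lambda^h_{ij}=\lambda^g_{ij}+\gamma_{ij}-2\langle u_i^g,\xi_j\rangle. \tag{8}$$

Define two seminorms by
$$[\gamma]^p:=\sum_Tc_T\sum_{i,j\in T}|\gamma_{ij}|^p,\qquad[\xi]^{2p}:=\sum_Tc_T\Big(\sum_{j\in T}\|\xi_j\|^p\Big)^2.$$
Lemma 1(ii), applied to the configuration $hY$, gives $[\xi]^2\lesssim[\gamma]$.

Let $I:=\{i\in T_0:\|u_i^g\|\le11s\}$. By (5), for every close frame the rows outside $I$ are saturated, and truncation changes the rows in $I$ by at most a constant factor. Lemma 1(ii) and Cauchy–Schwarz thus give, for any vectors $\xi_j$,

$$\sum_Tc_T\sum_{i\in T\cap I,\ j\in T}|\langle u^g_i,\xi_j\rangle|^p\lesssim U^{1/2}[\xi]^p. \tag{9}$$

Let $(\gamma',\xi')$ belong to $h'$. On rows in $I$, bound $\gamma'$ by (8) and (9). On the other rows, use $|\gamma'_{ij}|\le81s^2$ and the fact that these rows are saturated for $g$. We obtain $[\gamma']^p\lesssim U+U^{1/2}[\gamma']^{p/2}$, and so $[\gamma']^p\lesssim U$. Hence $(\gamma',\xi')$ lies in a ball of radius $C$ for the seminorm
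$$U^{-1/p}[\gamma]+U^{-1/(2p)}[\xi].$$

This seminorm does not involve $X$. The pairs $(\gamma,\xi)$ lie in a space of dimension $\lesssim1$, because they are given by polynomials of degree at most two in $(y_i,y_j)$. List $g$ together with a maximal $(\theta/C')$-separated set of close frames in this ball. A volume argument bounds the size of the list.

Some listed $h$ is within $\theta/C'$ of $h'$. Truncation is 1-Lipschitz, so (8) and (9) give
$$M(h)^{1/p}\le M(h')^{1/p}+C(\theta/C')U^{1/p}.$$
Taking $C'$ large completes the proof. $\square$

## 4 The Cost Across a Cut and Its Majorization

### 4.1 A random tree of boxes

The root box is $[-2n^2,2n^2]^r$. For a box $v$, let $\ell_v$ be its longest side and put $R_v:=r\ell_v$. Let $S_v$ index the points of $Y$ in it, and put $n_v:=|S_v|$.

A box of depth less than $L$ with $n_v\ge2$ is cut by a hyperplane orthogonal to a fixed longest side. The hyperplane takes one of $2^{2L}$ equally spaced positions in the middle third of that side. Points on it go to the lower child.

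A child has at least one third of its parent's value of $R$, and $R$ shrinks by a factor $2/3$ or better every $r$ levels. By the choice of $L$,

$$n^2R_v^p\le N^{-2}\ \text{ at depth }L,\qquad 2^{-L}R_v<N^{-8}\ \text{ for all }v. \tag{10}$$

We now specify the distribution of the cut, dropping the subscript $v$. Let $\pi_i$ be the weights of $S$. For $0\le k\le2L$, let $Z_k\subseteq S$ index the points of $Y$ within distance $2^{-k}R$ of the hyperplane.

We group the scales $k$ into *windows*. Write $m':=\lfloor m/8\rfloor$. Start from $m_0:=\lceil C/\eta\rceil$ with $C$ large, and repeat $m\mapsto m+m'$ while $m\le L$. Sums over $m$ run over this geometrically growing sequence. Put

$$I_m:=\{m,\dots,m+m'-1\},\qquad s_m:=2^{m'-m}R,\qquad\vartheta_m:=\frac{\eta}{\sqrt{mL}}+\frac1{m^2}.$$

Then

$$\sum_m m\vartheta_m\lesssim\eta,\qquad\sum_m1/\vartheta_m\lesssim L/\eta. \tag{11}$$

The *cubes of window $m$* are the threefold enlargements of the cells of a fixed grid of mesh $2^{-m}R$. Each has diameter at most $s_m$, and each point lies in $3^r$ of them. For such a cube $Q$, define
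$$Q_k:=\{i\in Z_k:y_i\in Q\},\qquad\sigma_Q:=\max_{k\in I_m}2^k\pi(Q_k).$$
Call $Q$ *heavy* if $\sigma_Q>\vartheta_m$. Call a position of the cut *admissible* if

$$\max_k2^k\pi(Z_k)\le C_1,\qquad\sum_m\sum_{Q\text{ heavy}}\log_2(2\sigma_Q/\vartheta_m)\le C_1L/\eta. \tag{12}$$

**Lemma 4** *For large $C_1$, at least half of the positions are admissible.*

*Proof* Take a uniformly random position. For any measure $\nu$ on $S$,
$$\Pr\big[\max_k2^k\nu(Z_k)>t\big]\lesssim\nu(S)/t.$$
Indeed, each offending position is the centre of an interval of length $2^{1-k}R$ whose projected mass exceeds $t2^{-k}$. By Vitali's lemma, the triples of a disjoint subfamily cover all offending positions. Their total length is at most $6R\nu(S)/t$, and each is longer than the spacing of the positions.

Taking $\nu=\pi$ handles the first condition. Taking $\nu$ to be $\pi$ restricted to $Q$, and summing over $t=2^z\vartheta_m$ with $z\ge0$, shows that window $m$ contributes $\lesssim1/\vartheta_m$ to the second sum in expectation. Now use (11) and Markov's inequality. $\square$

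Each cut is drawn uniformly from the admissible positions. Consequently, given the cuts above the box,

$$\Pr[i\in Z_k]\lesssim2^{-k}. \tag{13}$$

The next lemma lets us add errors over the whole tree. For $0<c\le1$, put
$$\Theta_v(c):=(cR_v)^{-p}\sum_{i,j\in S_v:\ d^0_{ij}\le cR_v}\min\{|q^*_{ij}|,(cR_v)^2\}^p.$$

**Lemma 5** *For every outcome of the cuts and every $c$, we have $\sum_v\Theta_v(c)\lesssim V$.*

*Proof* Fix $i,j$ and put $t:=d^*_{ij}+d^0_{ij}$. The boxes containing both indices form a path along which $s:=cR_v$ decreases geometrically.

If $s\ge t/4$, the pair contributes at most $(|e^*_{ij}|t/s)^p$. If $d^0_{ij}\le s<t/4$, it contributes at most $s^p$, and in this case $e^*_{ij}\ge t/2$. Both series are $\lesssim|e^*_{ij}|^p$. Apply (3). $\square$

### 4.2 Majorizing the short pairs

Fix a box with its cut $S=A\cup B$, a frame $g$ and a number $b\ge4^{-L}V$. Write $u_i:=u_i^g$. Call $x_i$ *near* if $\|u_i\|\le3R$, and *far* otherwise. Put
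$$P_i:=\sum_{j\in S}|\lambda^g_{ij}|^p\ \text{ if $x_i$ is near},\qquad P_i:=|S|R^{2p}\ \text{ if $x_i$ is far}.$$
By (5), $P(S)\lesssim M_{S,R}(g)$. A pair in $A\times B$ is *short* if both points are near and $d^0_{ij}\le2^{-m_0}R$.

A *certificate* assigns a frame $h_Q$ to every cube of every window. It defines

$$\Psi(X):=C_2\sum_m\Big(2^{-m}s_m^{-p}P(Z_m)+\sum_Q\Psi_Q\Big),\qquad
\Psi_Q:=\sum_{k\in I_m}\Big(\frac{2^k}R\Big)^p\sum_{\substack{i,j\in Q_k\\ \|u_i\|\le3s_m}}|\lambda_{ij}^{h_Q}|^p. \tag{14}$$

This function is *separable*: it is a sum of functions of the individual $x_i$.

We use only the following *listed* certificates. Put
$$M_Q(h):=\sum_{k\in I_m}(2^k/R)^pM_{Q_k,s_m}(h).$$
Cubes that are not heavy receive $h_Q=g$. In a window with $H_m\ge1$ heavy cubes, choose an integer $0\le z\le2m+C$ and positive integers $t_Q$ with $\sum_{Q\text{ heavy}}t_Q\le2H_m$. Put $\widehat W_Q:=t_Q2^zb/H_m$. Then choose $h_Q$ from the list of Lemma 3 for $M_Q$, with
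$$T_0=Q_m,\qquad s=s_m,\qquad U=\sigma_Q\widehat W_Q,\qquad\theta=\vartheta_m/\sigma_Q.$$

**Proposition 1** *For large $C_2$, the following hold.*

*(i) For every certificate and every $X$, we have $\sum_{\rm short}|e_{ij}|^p\le\Psi(X)$.*

*(ii) There are $2^{O(L)}$ listed certificates. Among them, the frame of a single cube of window $m$ takes $2^{O(m)}$ values.*

*(iii) Suppose that $g$ and $b$ are fixed before the cut is drawn, and that $M^*_{S,R}(g)\le R^pb$. Then*
$$\mathbb E\min_{\rm listed}\Psi(X^*)\lesssim\eta b+\sum_m2^{-m/2}\,\Theta_v(2^{m'-m}).$$

*Proof* Since $R\ge3^{-L}$ and $V\ge2^{-L}$, we have $\omega\le\eta2^{-6L}R^pb$. We now take $R$ as the unit of length.

(i) The two points of a short pair are distinct in $Y$. By (10), we therefore have $2^{-k-1}<d^0_{ij}\le2^{-k}$ for some $k$ in some window $I_m$. Both indices then lie in a common set $Q_k$.

Suppose $\max\{\|u_i\|,\|u_j\|\}>s_m$. Lemma 1(iii) gives $|e_{ij}|^p\lesssim s_m^{-p}(\pi_iP_j+\pi_jP_i)$. Summing over $i,j\in Z_m$ and using (12) gives the first term in (14).

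For the other pairs, use $|e_{ij}|\le2^{k+1}|q_{ij}|$ and apply Lemma 1(iii) to the set $Q_k$ and the frame $h_Q$. The weights of $Q_k$ have total $\lesssim1$, so summation gives $\Psi_Q$.

(ii) Window $m$ offers at most $O(m)\,4^{H_m}\prod_{Q\text{ heavy}}(2\sigma_Q/\vartheta_m)^C$ choices. By (12), the product over the windows is $2^{O(L)}$. For a single cube, use $H_m\lesssim2^{rm}$, $\sigma_Q\le C_1$ and $\vartheta_m\ge m^{-2}$.

(iii) Evaluate everything at $X^*$, so that $P(S)\lesssim b$. By (13) and $p\le2$, the first term of window $m$ in (14) has expectation $\lesssim2^{-2m'}b$.

Put $W_Q:=\sum_{k\in I_m}2^kP(Q_k)$ and $W:=\sum_QW_Q$. Then $W\lesssim2^{2m}b$ always, and $\mathbb EW\lesssim mb$ by (13). By (4) we have $M_{Q_k,s_m}(g)\le\pi(Q_k)P(Q_k)$, where for far rows we use $\pi_j\ge1/|S|$. Since $p\le2$,

$$M_Q(g)\le\sigma_QW_Q. \tag{15}$$

If $h_Q$ is close, (5) gives $\Psi_Q\lesssim M_Q(h_Q)$. Hence the cubes that are not heavy contribute $\lesssim\vartheta_mW$.

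For the heavy cubes, take the least $z\ge0$ with $2^zb\ge W$, and put $t_Q:=1+\lfloor H_mW_Q/(2^zb)\rfloor$. These choices are allowed. They give $\widehat W_Q\ge W_Q$ and $\sum\widehat W_Q\le2b+4W$.

Let $h'$ be the frame given by (6) for $(Q_m,s_m)$. We claim that some listed $h_Q$ satisfies
$$\Psi_Q\lesssim M_Q(h')+\vartheta_m\widehat W_Q.$$
If $h'$ is close, this follows from (15) and Lemma 3. Otherwise, by (7), every row occurring in $\Psi_Q$ is saturated for $h'$, and $h_Q=g$ works.

It remains to bound $M_Q(h')\lesssim2^{p(m+m')}(D^*_{Q_m,s_m}+\omega)$. The terms with $\omega$ total $\lesssim\eta b$ over all heavy cubes and windows. By (13),
$$\mathbb E\sum_QD^*_{Q_m,s_m}\lesssim2^{-m}s_m^p\,\Theta_v(2^{m'-m}),$$
and $2^{p(m+m')}s_m^p=2^{2pm'}\le2^{m/2}$. Summing over $m$ and using (11) proves (iii). $\square$

### 4.3 Statistics for the remaining pairs

We use two kinds of *split* $S=A\cup B$. Each comes with an index $o$ and a point $c$.

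- A *cut split* is as in Sect. 4.2. Here $o$ is the first index of $S$, and $c:=gy_o$.
- A *halving split* divides $S$, in the order of the indices, into parts whose sizes differ by at most one. Here $o$ and $c$ are given. Every point is declared far, and we put $R:=0$, $\pi_i:=0$ and $\Psi:=0$.

Let $z_i:=(x_i-c,\ y_i-y_o)\in\mathbb R^{2r}$. Near points have $\|z_i\|\le5R$, and far points have $\|z_i\|\ge2R$. For $(i,j)\in A\times B$, put
$$\kappa_{ij}:=\begin{cases}q_{ij}/\max\{d_{ij}+d^0_{ij},\,2^{-m_0}R\}&\text{if both points are near,}\\ e_{ij}&\text{otherwise.}\end{cases}$$
Define the cost across the split and its surrogate by
$$F:=\sum_{A\times B}|e_{ij}-\rho_{ij}|^p,\qquad\widetilde F:=\sum_{A\times B}|\kappa_{ij}-\rho_{ij}|^p.$$

We have $\kappa_{ij}=e_{ij}$ except on short pairs, where $|\kappa_{ij}-e_{ij}|\le|e_{ij}|$. Prop. 1(i) and the inequality $|x+y|^p\le(1+\varepsilon)|x|^p+(2/\varepsilon)|y|^p$ give

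$$F\le(1+\varepsilon)\widetilde F+\frac2\varepsilon\Psi,\qquad\widetilde F\le(1+\varepsilon)F+\frac2\varepsilon\Psi. \tag{16}$$

Let $\beta>0$ satisfy $\beta\ge\sum_{A\times B}|\rho_{ij}|^p$. Let $n(i)$ be the size of the side containing $i$, and $\bar n(i)$ the size of the other side. Define

$$a_i(x_i):=\pi_i+\frac1{n(i)}+\begin{cases}P_i/(R^p\beta)&\text{if $x_i$ is near,}\\ \bar n(i)\|z_i\|^p/\beta&\text{if $x_i$ is far.}\end{cases}$$

**Proposition 2** *For every constant $C_3$ there are $J,K=O(1)$ with the following property. For every split and every such $\beta$, one can compute in polynomial time separable maps $\Lambda_A:\Gamma^A\to\mathbb R^J$ and $\Lambda_B:\Gamma^B\to\mathbb R^J$ such that:*

*(i) The first coordinate of $\Lambda_A$ is $\sum_{i\in A}a_i(x_i)$, and it bounds the absolute value of every other coordinate. The same holds for $B$.*

*(ii) Suppose $\sum_{i\in S}a_i(x_i^*)\le C_3$. Then, for independent random $X_A\in\Gamma^A$ and $X_B\in\Gamma^B$,*
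$$\mathbb E\widetilde F\le\widetilde F^*+\eta\beta+K\beta\,\mathrm{dev},\qquad\mathrm{dev}:=\|\mathbb E\Lambda_A-\Lambda_A^*\|_1+\|\mathbb E\Lambda_B-\Lambda_B^*\|_1 .$$

*Proof* If a side is empty, then $\widetilde F=0$ and the first coordinate suffices. Otherwise, scale lengths so that $\beta=1$.

**Step 1: a product form.** We claim that

$$\kappa_{ij}=(a_ia_j)^{1/p}\,\Phi(\tau_i,\tau_j). \tag{17}$$

Here $\tau_i=\tau_i(x_i)$ has $O(1)$ coordinates of size $O(1)$. On the attained values, $\Phi$ is bounded and Lipschitz with constants $O(1)$.

The vector $\tau_i$ records whether $x_i$ is near, and the number $\alpha_i:=(n(i)a_i)^{-1/p}\le1$. Its other coordinates depend on the case.

For a near point, write $\lambda^g_{ij}=\langle\hat\lambda_i,\psi_j\rangle$, where $\|\hat\lambda_i\|^p\le P_i$ by (2). We record
$$a_i^{-1/p}\big(\psi_i,\ \hat\lambda_i/R,\ u_i/\sqrt R\big)\qquad\text{and}\qquad z_i/R.$$
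These are bounded, by Lemma 1(i). For two near points, the same lemma expresses $q_{ij}/(R(a_ia_j)^{1/p})$ as a fixed bilinear form in the first group of coordinates. The remaining factor $R/\max\{d_{ij}+d^0_{ij},2^{-m_0}R\}$ is a bounded Lipschitz function of $z_i/R$ and $z_j/R$.

For a far point, we record the bounded vector
$$(\hat z_i,\hat R_i):=(\bar n(i)/a_i)^{1/p}(z_i,R).$$
Suppose $x_i$ is far and $j$ is on the other side. Then $z_i/(a_ia_j)^{1/p}=\alpha_j\hat z_i$. Also, $z_j/(a_ia_j)^{1/p}$ equals $\alpha_i\hat z_j$ if $x_j$ is far, and $\alpha_j\hat R_i\,z_j/R$ if $x_j$ is near. Since $e_{ij}$ is a positively homogeneous Lipschitz function of $z_i-z_j$, (17) follows.

**Step 2: the case $\mathrm{dev}>1$.** For two near points, Lemma 1(iii) gives $|\kappa_{ij}|^p=O(\pi_ia_j+\pi_ja_i)$. For any other pair, $|\kappa_{ij}|\lesssim\|z_l\|$ for a far endpoint $l$. Hence $\widetilde F=O(1+\sum_ia_i)$. The sums of the $a_i$ are among the statistics, so $\mathbb E\widetilde F=O(1+\mathrm{dev})$. This proves (ii) for large $K$ in this case.

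**Step 3: the case $\mathrm{dev}\le1$.** Now $\mathbb E\sum_ia_i=O(1)$. Let $\zeta>0$ be small. Below, only the constants written $O_\zeta$ depend on $\zeta$.

Partition the values of $\tau$ attained on each side into $O_\zeta(1)$ cells of diameter at most $\zeta$. Define $\bar\kappa$ by replacing $\tau_i,\tau_j$ in (17) with fixed representatives of their cells. By independence, $\mathbb E\sum|\kappa-\bar\kappa|^p=O(\zeta^p)$ and $\mathbb E\sum|\bar\kappa|^p=O(1)$. By Minkowski's inequality, this replacement changes $\mathbb E\widetilde F$ by $O(\zeta)$.

Write $|t-\rho|^p=|t|^p+|\rho|^p+G(t,\rho)$. For $|t|\le|\rho|$, the mean value theorem gives $|G|\le5|t||\rho|^{p-1}$. By symmetry and $p\le2$, for all $t$ and $\rho$,

$$|G(t,\rho)|\le5|t\rho|^{p/2}. \tag{18}$$

For each side and each cell, take $\sum_ia_i\mathbf 1[\tau_i\in\text{cell}]$ as a statistic. Then $\mathbb E\sum|\bar\kappa|^p$ is a bilinear form, with bounded coefficients, in the expected statistics. It remains to treat $\mathbb E\sum G(\bar\kappa_{ij},\rho_{ij})$.

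Put $\nu_i:=1/n(i)+\sum_j|\rho_{ij}|^p$, where $j$ runs over the other side. Then $\nu(A),\nu(B)\le2$. We modify the factors $a_i$ in $\bar\kappa$ twice.

First, replace $a_i$ by zero whenever $a_i>\nu_i/\zeta$. By (18), Cauchy–Schwarz and Markov's inequality, the sum changes by at most
$$5\Big(\mathbb E\sum|\bar\kappa|^p\Big)^{1/2}\Big(\sum_i\nu_i\Pr[a_i>\nu_i/\zeta]\Big)^{1/2}=O(\sqrt\zeta).$$

Second, round $(a_i/\nu_i)^{1/p}$ down to a multiple of $\zeta$. Each entry changes by $O\big(\zeta(\nu_ia_j)^{1/p}+\zeta(a_i\nu_j)^{1/p}\big)$. By Minkowski's inequality, the expected sum of $G$ changes by $O(\zeta)$.

The resulting entry $\tilde\kappa_{ij}$ depends on $x_i$ only through its *class* $t$, which consists of its cell and its rounded value. There are $O_\zeta(1)$ classes, and $|\tilde\kappa_{ij}|^p=O(\nu_i\nu_j/\zeta^2)$. By (18), the matrix
$$H_{(i,t),(j,t')}:=G\big(\tilde\kappa_{ij}(t,t'),\rho_{ij}\big)\big/\sqrt{\nu_i\nu_j}$$
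has Frobenius norm $O_\zeta(1)$. The expected sum of $G$ equals $\chi_A^\top H\chi_B$, where
$$\chi_{(i,t)}:=\sqrt{\nu_i}\,\Pr[x_i\text{ has class }t],\qquad\|\chi_A\|^2,\ \|\chi_B\|^2\le2.$$

Only $O_\zeta(1)$ singular values of $H$ exceed $\zeta$. Dropping the others changes this form by at most $2\zeta$. For each retained left singular vector $w$, add the statistic $\frac12\sum_{i\in A}\sqrt{\nu_i}\,w_{(i,\,\mathrm{class}(x_i))}$. Do the same on $B$ with the right singular vectors. These statistics have absolute value at most $1$, while the $a_i$ sum to at least $1$ on each side. Thus (i) holds.

We have shown that, up to $O(\sqrt\zeta)$, the value $\mathbb E\widetilde F$ is a constant plus a bilinear form in $(\mathbb E\Lambda_A,\mathbb E\Lambda_B)$ with coefficients $O_\zeta(1)$. The same representation holds for $X^*$. Therefore
$$\mathbb E\widetilde F-\widetilde F^*\le O(\sqrt\zeta)+O_\zeta(\mathrm{dev}).$$
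Choose $\zeta$ small, and then $K$ large. $\square$

## 5 Algorithm REEDP and Its Convergence

A *field* on an index set is a separable function of the corresponding positions. Let $f_v$ be the part of $f$ coming from pairs inside $S_v$. Our multipliers come from the set
$$\mathcal M:=(\eta/J)\mathbb Z^J\cap[-2K-2,\,2K+2]^J,$$
which has $O(1)$ elements. The *history* of a call consists of all choices made at its ancestors, except the certificates. The constants $C_4$ and $C_5$ are fixed in the proof of Prop. 4.

---

**Algorithm 1** `REEDP`

Draw the tree of boxes. Call `Solve` at the root with the zero field. Store all answers, so that no call is evaluated twice.

`Solve`$(v,\text{history},\varphi)$:

1. If $|S_v|\le1$, minimize $\varphi$ over $\Gamma^{S_v}$ directly and return.
2. Enumerate the following splits $S_v=A\cup B$.
   - **Cut**, if $v$ is a box of depth less than $L$. At the root, take $b=C_4V$ and any $g\in\mathcal G$. Elsewhere, take $b=2^zb_{\rm parent}$ with $z\in\{-2,\dots,4\}$. Take $g$ from the list of Lemma 3 for $M_{S_v,R_v}$, built around the parent's frame with $U=36R_v^pb$ and $\theta=1/72$. In both cases, take any listed certificate.
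   - **Switch**, if $v$ is a box. Take the halving split with any $(o,c)\in S_v\times\Gamma$. Its children are no longer boxes.
   - **Halve**, if $v$ lies below a switch. Take the halving split with the inherited $(o,c)$.
3. For each split, enumerate $\beta=2^zV$ with $0\le z\le C_5$ at the root, and $\beta=2^z\beta_{\rm parent}$ with $|z|\le2$ elsewhere. Here $z$ is an integer. Discard values below $\sum_{A\times B}|\rho_{ij}|^p$.
4. For each $\mu_A,\mu_B\in\mathcal M$, call `Solve` on $A$ with the field
$$\big(\varphi+\tfrac2\varepsilon\Psi\big)\big|_A+\beta\langle\mu_A,\Lambda_A\rangle,$$
and likewise on $B$. Join the two answers.
5. Return the joined configuration with the smallest value of $f_v+\varphi$. If there is none, return any configuration.

---

We describe the algorithm in exact arithmetic. The grid, the frames and the cuts are rational. The other quantities enter only through estimates that tolerate a constant factor or an inverse-polynomial error, so polynomially many digits suffice.

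**Proposition 3** *Algorithm 1 runs in time polynomial in $N$ and the input length.*

*Proof* The recursion has depth $O(L)$. A history contains at most two choices from sets of polynomial size, namely the root frame and one pair $(o,c)$. All its other choices come from sets of size $O(1)$. So there are polynomially many pairs of a node and a history. Each call enumerates polynomially many options, by Prop. 1(ii).

It remains to count the fields that can reach a box $w$ with a given history. Below a switch, no new certificates are added.

Sort the proper ancestors of $w$ into $2r$ classes, according to the coordinate they cut and the side on which $w$ lies. Let $v_1,\dots,v_t$ be one class, in order of depth. For $v_t$ we count all $2^{O(L)}$ certificates.

For $l<t$, the cut of $v_{l+1}$ lies between $w$ and the cut of $v_l$. Since cuts are made in the middle third, the distance from $w$ to the cut of $v_l$ is at least $\ell_{v_{l+1}}/3$. A window $m$ of $v_l$ can therefore affect $S_w$ only if
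$$2^{-m}R_{v_l}\ge\ell_{v_{l+1}}/3\ge\ell_w/3.$$
Only $O(1)$ cubes of such a window meet $w$, and each has $2^{O(m)}$ possible frames. The values of $m$ grow geometrically. Hence the part of the certificate of $v_l$ that affects $S_w$ has at most $(3r\,\ell_{v_l}/\ell_{v_{l+1}})^{O(1)}$ possibilities. The product over $l$ telescopes to $2^{O(L)}$. $\square$

We next identify choices that suit $X^*$.

**Proposition 4** *For every outcome of the cuts, there is a tree of choices allowed in Steps 2 and 3 such that $\sum_{i\in S_v}a_i(x_i^*)\lesssim1$ at every split, and*
$$\sum_v\beta_v\lesssim V,\qquad\mathbb E\sum_v\Psi_v(X^*)\lesssim\eta V.$$

*Proof* **The numbers $b_v$.** By Lemma 5 we can fix $C_4\ge1$ so that $b_{\rm root}=C_4V\ge8C_0\Theta_{\rm root}(1)$. For any other box, let $b_v$ be the least number $2^zb_{\rm parent}$, with integer $z\ge-2$, that is at least $8C_0\Theta_v(1)$. Since $\Theta_v(1)\le9\Theta_{\rm parent}(1)$, we have $z\le4$. Moreover,
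$$b_v\le b_{\rm parent}/4+16C_0\Theta_v(1).$$
Each box has at most two children, so Lemma 5 gives $\sum_vb_v\lesssim V$.

Starting from the root, we switch at a box with $n_v\ge2$ if it has depth $L$ or if $b_v>n_v^2R_v^p/40$. Otherwise we cut it.

**The frames.** At every cut we maintain

$$M^*_{S_v,R_v}(g_v)\le R_v^pb_v. \tag{19}$$

By (6), some frame $h'$ has $M^*_{S_v,R_v}(h')\le R_v^pb_v/4$. At the root, take $g_v=h'$.

Elsewhere, the parent's frame $g$ satisfies $M^*_{S_v,R_v}(g)\le36R_v^pb_v$. A saturated row contributes $n_vR_v^{2p}$. The number of rows saturated for $g$ or for $h'$ is therefore at most $37b_v/(n_vR_v^p)<n_v$. By (7), $h'$ is close to $g$, and Lemma 3 supplies a listed frame satisfying (19).

Break ties by a fixed rule. Then $b_v$, $g_v$ and the decision to cut depend only on the cuts above $v$. Take the listed certificate that minimizes $\Psi_v(X^*)$. Apply Prop. 1(iii) conditionally on the cuts above $v$, and sum using Lemma 5. This gives $\mathbb E\sum_v\Psi_v(X^*)\lesssim\eta V$.

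**The far points.** Put $\Omega_v:=\sum_{x_i^*\text{ far}}\bar n(i)\|z_i^*\|^p$. We show that $\sum_v\Omega_v\lesssim V$.

Consider a cut, say with $|A|\ge|B|$, and put $E_v:=\sum_{A\times B}|e_{ij}^*|^p$. By (19), at most $b_v/(n_vR_v^p)\le n_v/40$ points are far. Thus at least half of $A$ is near. For all $i,j\in S_v$,
$$\|u_j^*\|\le\|u_i^*\|+|e_{ij}^*|+2R_v.$$
Summing $p$th powers over near $i\in A$ and far $j\in B$ gives
$$|A|\sum_{j\in B\text{ far}}\|u_j^*\|^p\lesssim E_v+b_v.$$
Summing next over all $i\in B$ and far $j\in A$, and using this bound, gives
$$|B|\sum_{j\in A\text{ far}}\|u_j^*\|^p\lesssim E_v+b_v.$$
Far points have $\|z_j^*\|\lesssim\|u_j^*\|$, so $\Omega_v\lesssim E_v+b_v$. Each pair is separated only once. By (3), the cuts therefore contribute $\lesssim V$.

At a switch $v$, choose $o\in S_v$ minimizing $\sum_{i\in S_v}|e^*_{io}|^p$, and put $c:=x_o^*$. The sizes of the halving splits containing a given index sum to $\lesssim n_v$. So $v$ and its descendants contribute
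$$\lesssim n_v\sum_{i\in S_v}\|z_i^*\|^p\lesssim\sum_{i,j\in S_v}|e_{ij}^*|^p+n_v^2R_v^p.$$
The switches have disjoint index sets. By (3), (10) and the switching rule, their total is $\lesssim V$.

**The numbers $\beta_v$.** Put $t_v:=\sum_{A\times B}|\rho_{ij}|^p+\Omega_v$, and add $b_v$ to this if $v$ is a cut. Then $\sum_vt_v\lesssim V$. Let $\beta_v$ be the least number $2^zV$, with $z\in\mathbb Z$, that is at least
$$\max\Big\{4^{-\operatorname{depth}(v)}V,\ \max_w4^{-\operatorname{dist}(v,w)}t_w\Big\},$$
where distances are taken in the chosen tree.

Neighbouring values differ by a factor of at most $4$, and $V\le\beta_{\rm root}\le2^{C_5}V$ for a suitable $C_5$. The tree has degree at most three, so $\sum_v4^{-\operatorname{dist}(v,w)}\le5/2$ for every $w$. Hence $\sum_v\beta_v\lesssim V$. Finally, $\beta_v\ge t_v$, (4) and (19) give $\sum_ia_i(x_i^*)\lesssim1$. $\square$

We take $C_3$ in Prop. 2 to be the constant in this last bound.

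**Theorem 2** *Let $Y\in\Gamma^n$ satisfy $V=f(Y)\ge N^{-2}$. Then Algorithm 1 returns $X\in\Gamma^n$ with*
$$\mathbb Ef(X)\le f(X^*)+C\varepsilon V.$$

*Proof* Fix the cuts and the tree of Prop. 4. For each of its splits, put
$$\mathrm{err}_v:=3\varepsilon F_v^*+\frac6\varepsilon\Psi_v(X^*)+(6C_3+2)\eta\beta_v.$$
Let $\mathrm{Err}_v$ be the sum of these numbers over the subtree of $v$. Consider any history that follows this tree, with arbitrary multipliers. We claim that, for *every* field $\varphi$, the answer $X$ of `Solve` at $v$ satisfies

$$f_v(X)+\varphi(X)\le f_v(X^*)+\varphi(X^*)+\mathrm{Err}_v. \tag{20}$$

This is clear at a leaf. At a split, assume it for the children $A$ and $B$. Put $c_A:=f_A+(\varphi+\frac2\varepsilon\Psi)|_A$, and let $X_\mu$ be the answer on $A$ for the multiplier $\mu\in\mathcal M$. The induction hypothesis says that
$$c_A(X_\mu)-c_A^*+\beta\langle\mu,\ \Lambda_A(X_\mu)-\Lambda_A^*\rangle\le\mathrm{Err}_A.$$

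Let $\bar\mu\in[-2K,2K]^J$ be arbitrary. Choose $\mu\in\mathcal M$ with $\eta\le\mu_1-\bar\mu_1\le2\eta$, and with every other coordinate within $\eta/J$ of that of $\bar\mu$. By Prop. 2(i),
$$\langle\bar\mu-\mu,\ \Lambda_A(X_\mu)\rangle\le0,\qquad\langle\mu-\bar\mu,\ \Lambda_A^*\rangle\le3C_3\eta.$$
Thus, for every $\bar\mu$, some $X_\mu$ satisfies the induction inequality with $\bar\mu$ in place of $\mu$, at an extra cost of $3C_3\eta\beta$.

The left side is affine in $\bar\mu$. By the minimax theorem, there is a distribution on $\{X_\mu\}$ with

$$\mathbb Ec_A+2K\beta\,\|\mathbb E\Lambda_A-\Lambda_A^*\|_1\le c_A^*+\mathrm{Err}_A+3C_3\eta\beta. \tag{21}$$

The same holds for $B$. Draw the two answers independently. By (16) and Prop. 2(ii),

$$\mathbb EF\le(1+3\varepsilon)F^*+\frac4\varepsilon\Psi(X^*)+2\eta\beta+2K\beta\,\mathrm{dev}+\frac2\varepsilon\mathbb E\Psi. \tag{22}$$

Add (22) to the two copies of (21). The terms containing $\mathrm{dev}$ and $\mathbb E\Psi$ cancel, which leaves (20) in expectation. Step 5 examines every pair in the support of these distributions, so its answer satisfies (20).

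Now apply (20) at the root with $\varphi=0$, and average over the cuts. We have $\sum_vF_v^*=f(X^*)\le V$ and $\eta=\varepsilon^2$. Prop. 4 then gives $\mathbb E\,\mathrm{Err}_{\rm root}\lesssim\varepsilon V$. $\square$

*Proof of Theorem 1* (i) Start with all points at the origin, at cost $V_0\le n^2$. In each round, run Algorithm 1 and keep the better configuration. Skip the round if the current cost is below $N^{-2}$. By Theorem 2, the successive costs satisfy
$$\mathbb EV_{t+1}\le f(X^*)+N^{-2}+C\varepsilon\,\mathbb EV_t.$$
We may assume $C\varepsilon\le1/2$. After $O(\log N)$ rounds,
$$\mathbb EV_t\le(1+2C\varepsilon)\,\mathrm{OPT}+C'N^{-2}.$$
Changing $\varepsilon$ and $N$ by constant factors gives the stated bound, since $N^{-2}\le N^{-p}$. Prop. 3 gives the running time.

(ii) Put $G_{ij}:=(\delta_{1i}^2+\delta_{1j}^2-\delta_{ij}^2)/2$. We have $\mathrm{OPT}=0$ exactly when $G$ is positive semidefinite of rank at most $r$ [17]. In that case, a Cholesky factorization gives an exact embedding, with coordinates expressed by square roots of rationals.

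Otherwise, $G$ has either a nonzero minor of order $r+1$ or a negative principal minor of order at most $r$. Since $2G$ is integral, this minor has absolute value at least $2^{-r-1}$. Let $G'$ be the Gram matrix of an optimal configuration with $x_1=0$. The corresponding minor of $G'$ is zero in the first case and nonnegative in the second.

If $\mathrm{OPT}\le1$, the entries of both matrices are $\lesssim\delta_{\max}^2$ in absolute value, and they differ by $\lesssim\delta_{\max}\mathrm{OPT}^{1/p}$. Comparing the minors gives
$$\mathrm{OPT}^{1/p}\gtrsim\delta_{\max}^{-2r-1}.$$
This also holds if $\mathrm{OPT}>1$. Apply (i) with accuracy $\varepsilon/2$ and $N=n+\lceil C\delta_{\max}^{2r+2}/\varepsilon\rceil$. The additive term is then at most $\varepsilon\,\mathrm{OPT}/2$. $\square$

## 6 Conclusion

For complete, unweighted and polynomially bounded integer data, the global minima of REE and of Kruskal's stress can be approximated within any fixed factor $1+\varepsilon$ in randomized polynomial time, in every fixed dimension. For general rational data, the same holds up to an additive error $(\delta_{\max}/N)^p$, in time polynomial in $N$ and the input length.

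The degree of the polynomial is very large, so this is a complexity result and not a practical competitor to the methods of [1, 10, 18]. We have not proved a purely relative guarantee in time polynomial in $\log\delta_{\max}$. Nor do we treat the general weights, missing entries and distance bounds allowed in [18].
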